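# Lagrangian duality and quadratic equality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

A closely convexlike problem with equality constraints may have a duality gap even under the Slater condition. Frenk and Kassay exclude this by assuming that the conic extension of the image contains the relative interior of its closure. In this paper we prove that inclusion, without any convexity, for two classes of problems with quadratic equality constraints.

In the first class the other data satisfy a uniform quadratic upper estimate, and an inertia invariant of the equalities, their depth, is at least the number $m$ of constraints. If the constraint cone has a pointed closure and the data may depend arbitrarily on further variables, this depth condition is also necessary for the Slater condition to give strong duality in all closely convexlike problems with the given quadratic part. For quadratic programs with $q$ equalities it suffices that all nontrivial combinations of the equalities have rank above $(q+1)(m-1)$, while for $m\geq 20$ rank above $(q+1)(m-20)$ does not suffice. The second class consists of coercive problems on a normed space whose data are uniformly continuous on bounded sets. Here no condition on depth or rank is needed.

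As consequences we obtain an open mapping theorem for $m$ quadratic forms whose nontrivial combinations have rank at least $m^2$, and we show that the joint numerical range of finitely many bounded self-adjoint operators contains the relative interior of its closure.

## 1 Introduction.

Let $D$ be a nonempty subset of a real vector space $X$, let $K\subseteq\mathbb R^m$ be a nonempty convex cone with dual cone $K^*$, and let $f:D\to\mathbb R$ and $F:D\to\mathbb R^m$ be given. We study the problem
$$v(P):=\inf\{f(x):x\in D,\ F(x)\in-K\}\tag{P}$$
together with its Lagrangian dual
$$v(D):=\sup\{\theta(\lambda):\lambda\in K^*\},\qquad \theta(\lambda):=\inf\{f(x)+\lambda^\top F(x):x\in D\}.\tag{D}$$
The functions $\lambda^\top F$ with $\lambda\in K^\perp$ vanish at every feasible point. We call them the *equality constraints* and put $q:=\dim K^\perp$. Throughout we write
$$H:=(F,f),\qquad C:=K\times\mathbb R_+,\qquad p(y):=\inf\{f(x):x\in D,\ F(x)\in y-K\}.$$
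The symbols $cl$, $int$, $co$, $aff$ and $lin$ have their usual meaning, and $ri(S)$ is the interior of an arbitrary set $S$ relative to $aff(S)$.

The function $H$ is called *closely $C$-convexlike* if $cl(H(D)+C)$ is convex. This is the form of convexity produced by limiting arguments, for instance by translating functions to infinity in shift invariant problems (cf. [12]). Frenk and Kassay [8, Theorem 25] proved that it gives $v(P)=v(D)$ under the generalized Slater condition $\mathbf 0\in ri(F(D)+K)$, provided that
$$ri(cl(H(D)+C))\subseteq H(D)+C.\tag{1}$$
Relation (1) says that a system which is approximately solvable for all nearby right-hand sides is exactly solvable. For $q=0$ it always holds (cf. [3]), but a single equality constraint can destroy it. In the problem
$$\inf\{\tau^2:u=0,\ 1-uv-\tau\leq0\}$$
the function $p$ is finite everywhere and vanishes for $y_1\neq0$. Hence $H$ is closely $C$-convexlike and the Slater condition holds, although $v(P)=1$ and $v(D)=0$. Relation (1) is therefore the real price of admitting cones with an empty interior, and one would like to read it off from the data.

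We will do so for quadratic equality constraints. To their quadratic part we attach an integer, the *depth*, which is determined by the indices of inertia of their linear combinations. The main results are the following.

- Suppose that the objective and the remaining constraints satisfy a uniform quadratic upper estimate (Definition 6). If the depth is at least $m$, then $H(D)+C$ is invariant under the addition of an open convex cone. So the equalities behave like inequalities, and (1) holds (Theorem 7). If $cl(K)$ is pointed, every quadratic part of smaller depth occurs in a closely convexlike problem of this class which satisfies the Slater condition and has an infinite gap (Theorem 10). These examples use additional variables on which the data depend nonquadratically.
- For quadratic programs on a vector space, relation (1) holds if all nontrivial combinations of the equalities have rank above $(q+1)(m-1)$. This bound is asymptotically sharp as $m\to\infty$, uniformly in $q$ (Theorem 11).
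- For coercive problems on a normed space, with quadratic equalities and data that are uniformly continuous on bounded sets, relation (1) always holds (Theorem 8).

These results do not assert that a problem is closely convexlike. They show that under their hypotheses this property is equivalent to strong duality at all right-hand sides in $ri(co(F(D)+K))$ (Theorem 9).

The closest earlier work concerns one constraint. Xia, Wang and Sheu [16] showed that under the Slater condition the S-lemma with one quadratic equality can fail only for an affine equality (see also [7]). Their theorem needs no convexlike assumption, and their exception is the case excluded by our rank bound for $m=1$. For several constraints, strong duality has been derived from a closed convex image (cf. [5]), from spectral conditions on the Lagrangians (cf. [11]), and from a continuous choice of Lagrangian optimizers (cf. [4]). Our hypotheses concern exact solvability only, and they allow the image to be neither closed nor convex.

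Two known ideas enter the proofs. Index conditions for the solvability of quadratic systems, and the derivation of index bounds by penalization, come from the theory of abnormal extremal problems (cf. [1, Chapter 20], [2]). Our estimate of the depth by the rank follows the proof of Rado's centerpoint theorem [14], which has also been adapted to higher rank numerical ranges (cf. [10]).

In Section 2 we introduce the depth and prove a solvability theorem which is uniform in the linear terms. Section 3 contains the duality results and their consequences for ranges of quadratic maps. The construction behind the sharpness of the rank bound is given in the Appendix.

## 2 On the depth of vector-valued quadratic forms.

In this section $Y$ is a Euclidean space of dimension $q\geq1$. A function $Q:X\to Y$ is a *quadratic form* if $Q(x)=b(x,x)$ with $b$ symmetric and bilinear. A *quadratic function* is the sum of a quadratic form, called its quadratic part, and an affine function.

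The rank of a real-valued quadratic form is the codimension of its radical $\{x:b(x,\cdot)=0\}$. It equals the supremum of the ranks of the restrictions to finite dimensional subspaces. For a $Y$-valued form we put
$$rank(Q):=\min\{rank(\lambda^\top Q):\lambda\in Y\setminus\{\mathbf 0\}\}.$$

**Definition 1** *Let $V$ be a finite dimensional Euclidean space and $Q:V\to Y$ a quadratic form. For $\lambda\in Y$ let $ind(\lambda)$ be the number of positive eigenvalues of $\lambda^\top Q$. The depth of $Q$ is*
$$depth(Q):=\max_{w\in Y}\ \min\{ind(\lambda):\lambda\in Y\setminus\{\mathbf 0\},\ \lambda^\top w\geq0\}.$$

For a diagonal form $Q(v)=\sum_iv_i^2a_i$, the number $ind(\lambda)$ counts the vectors $a_i$ in an open halfspace. So Definition 1 is a conic version of the halfspace depth of Tukey. The next result gives a dual description.

**Lemma 2** *Let $\Lambda_d:=\{\lambda\in Y:\|\lambda\|=1,\ ind(\lambda)<d\}$. Then*
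$$depth(Q)\geq d\iff\mathbf 0\notin co(\Lambda_d).$$
*Moreover, $rank(Q)\leq(q+1)\,depth(Q)$.*

*Proof.* By definition, $depth(Q)\geq d$ if and only if some $w$ satisfies $\lambda^\top w<0$ for all $\lambda\in\Lambda_d$. Since $ind$ is lower semicontinuous, $\Lambda_d$ is compact, and the first assertion follows by separation.

Now take $d=depth(Q)+1$. By Carathéodory's theorem, $\sum_{j=0}^s\alpha_j\lambda_j=\mathbf 0$ for some $s\leq q$, $\alpha_j>0$ and $\lambda_j\in\Lambda_d$. Each form $\lambda_j^\top Q$ is nonpositive on a subspace of codimension at most $depth(Q)$. Intersecting these subspaces for $j\geq1$ shows that $ind(-\lambda_0)\leq q\,depth(Q)$. The rank of $\lambda_0^\top Q$ is $ind(\lambda_0)+ind(-\lambda_0)$, and this proves the inequality. $\square$

**Lemma 3** *Let $d\geq1$ and let $Q:X\to Y$ be a quadratic form with $rank(Q)>(q+1)(d-1)$. Then the restriction of $Q$ to some finite dimensional subspace has depth at least $d$.*

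*Proof.* For each unit vector $\lambda$ choose a finite dimensional subspace on which $\lambda^\top Q$ has rank above $(q+1)(d-1)$. The same subspace serves for a neighbourhood of $\lambda$. By compactness, finitely many subspaces serve for the whole unit sphere, and we apply Lemma 2 on their sum. $\square$

The depth may be much larger than Lemma 2 guarantees.

**Example 4** *For $q=1$ the depth is the larger of the two indices of inertia. If the components of $Q$ are linearly independent, then $depth(Q)\geq1$ by Lemma 2. Linearly independent Hermitian forms on $\mathbb C^n$ therefore have depth at least $2$, because their real indices are even. Likewise, linearly independent forms $tr(v^\top A_iv)$ on the matrices $v$ with $k$ columns have depth at least $k$.*

We come to the main result of this section. The set $U$ and the constant $\kappa$ in it do not depend on the linear terms. This allows us later to correct approximate solutions which run off to infinity.

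**Theorem 5** *Let $Q:V\to Y$ satisfy $depth(Q)\geq m\geq q$. Then there exist an open ball $U\subseteq Y$ and a number $\kappa>0$ with the following property. For every subspace $E\subseteq V$ of codimension at most $m-q$, all linear maps $L:E\to Y$ and $\ell:E\to\mathbb R$, every $w\in U$ and every $\tau>0$, there is some $v\in E$ with*
$$Lv+Q(v)=\tau w,\qquad\ell(v)+\|v\|^2\leq\kappa\tau.\tag{2}$$

*Proof.* Let $\mu(\lambda)$ be the $m$-th largest eigenvalue of $\lambda^\top Q$. This function is continuous and positively homogeneous. By assumption there is a unit vector $w_0$ such that $\mu(\lambda)>0$ whenever $\lambda\neq\mathbf 0$ and $\lambda^\top w_0\geq0$. By compactness we find $0<\delta<1$ such that
$$\|\lambda\|=1,\ \lambda^\top w_0\geq-\delta\ \Longrightarrow\ \mu(\lambda)>\delta.$$
Let $U$ be the open ball with centre $w_0$ and radius $\delta$, and put $\epsilon:=\delta/2$ and $\kappa:=1/\epsilon$. If $w\in U$ and $\lambda^\top w=1$, then $\|\lambda\|>1/2$ and $\lambda^\top w_0>-\delta\|\lambda\|$. Hence
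$$w\in U,\ \lambda^\top w=1\ \Longrightarrow\ \mu(\lambda)>\epsilon.\tag{3}$$

The substitution $v=\sqrt\tau\,v'$ replaces $L$ and $\ell$ by other linear maps and $\tau$ by $1$. So we may assume $\tau=1$. Put $G(v):=Lv+Q(v)$ and $g(v):=\ell(v)+\|v\|^2$, and for $N\in\mathbb N$ consider
$$\Psi_N(v,t):=\epsilon g(v)-t+\tfrac N2\|G(v)-tw\|^2,\qquad v\in E,\ t\leq1.$$
This function is coercive on its domain, and so it has a minimizer $(v_N,t_N)$. We claim that $t_N=1$.

Suppose that $t_N<1$, and put $\lambda:=N(t_Nw-G(v_N))$. Differentiation with respect to $t$ gives $\lambda^\top w=1$. Since $w\neq\mathbf 0$, the subspace
$$E':=\{h\in E:G'(v_N)h\in\mathbb Rw\}$$
has codimension at most $(m-q)+(q-1)=m-1$ in $V$. If $h\in E'$ and $G'(v_N)h=\beta w$, then
$$G(v_N+sh)-(t_N+s\beta)w=-N^{-1}\lambda+s^2Q(h).$$
Therefore the coefficient of $s^2$ in the polynomial $\Psi_N(v_N+sh,t_N+s\beta)$ is $\epsilon\|h\|^2-\lambda^\top Q(h)$. It is nonnegative, because $s=0$ is a local minimizer. The Courant-Fischer theorem now gives $\mu(\lambda)\leq\epsilon$, contradicting relation (3).

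Thus $t_N=1$, and comparison with $\Psi_N(\mathbf 0,0)=0$ yields
$$\epsilon g(v_N)+\tfrac N2\|G(v_N)-w\|^2\leq1.$$
The points $v_N$ lie in the compact set $\{v\in E:g(v)\leq\kappa\}$. Since $g$ is bounded below, also $G(v_N)\to w$. Every limit point of the sequence satisfies (2). $\square$

## 3 Exact solvability, Lagrangian duality and closely convexlike functions.

From now on $Y:=K^\perp$, identified with the subspace $C^\perp$ of $\mathbb R^{m+1}$, and $Z:=lin(C)$. Then $\mathbb R^{m+1}=Y\oplus Z$ and $\dim Z=m+1-q$. We repeatedly use the inclusion $cl(C)+ri(C)\subseteq ri(C)$.

**Definition 6** *Let $q\geq1$, let $V$ be a finite dimensional subspace of $X$ equipped with a Euclidean norm, and let $Q:V\to Y$ be a quadratic form. The function $H$ is of type $Q$ if $D+V\subseteq D$ and there is some $c_0\in Z$ such that for every $x\in D$ one can find a linear map $L_x:V\to\mathbb R^{m+1}$ with*
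$$H(x)+L_xv+Q(v)+\|v\|^2c_0-H(x+v)\in cl(C)\quad\text{for all }v\in V.\tag{4}$$

For $K=\{\mathbf 0\}\times\mathbb R^{m-q}_+$, relation (4) has a simple meaning. Along $V$ the equality constraints are quadratic functions with quadratic part $Q$, while the objective and the inequality constraints have quadratic upper estimates with one common constant. Functions that are concave along $V$, or have a Lipschitz gradient, admit such estimates. Nothing is assumed about the remaining variables, which may for instance be integers.

A quadratic function $H$ on $D=X$ is of type $Q$ for every $V$, with $Q$ the $Y$-component of its quadratic part on $V$. To see this, take for $c_0$ a large multiple of a point of $ri(C)$.

**Theorem 7** *Let $H$ be of type $Q$ with $depth(Q)\geq m$. Then there is a nonempty open convex cone $\Gamma\subseteq\mathbb R^{m+1}$ with $\Gamma+cl(C)\subseteq\Gamma$ and*
$$int(cl(H(D)+C))=H(D)+\Gamma\subseteq H(D)+ri(C).\tag{5}$$
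*In particular, relation (1) holds.*

*Proof.* Put $s:=m+1-q$ and choose a basis $c_1,\dots,c_s$ of $Z$ in $ri(C)$. The sum $c$ of these vectors belongs to $ri(C)$, and after scaling the basis we have $c-c_0\in C$. So relation (4) remains true with $c$ in place of $c_0$. With $U$ and $\kappa$ from Theorem 5, define
$$\Gamma:=\bigcup_{\tau>0}\tau\,(U+\kappa c+ri(C)).$$
The set in parentheses is convex and open in $Y\oplus Z$. Hence $\Gamma$ is an open convex cone, and clearly $\Gamma+cl(C)\subseteq\Gamma$.

Let $x\in D$ and write $L_xv=Lv+\sum_i\ell_i(v)c_i$ with $Lv\in Y$. The subspace
$$E:=\{v\in V:\ell_1(v)=\dots=\ell_s(v)\}$$
has codimension at most $s-1=m-q$, and on it $L_xv=Lv+\ell_1(v)c$. For $w\in U$ and $\tau>0$, let $v\in E$ satisfy (2) with $\ell=\ell_1$. Relation (4) then gives
$$H(x)+\tau(w+\kappa c)\in H(x+v)+cl(C).$$
Adding $ri(C)$, we obtain $H(D)+\Gamma\subseteq H(D)+ri(C)$. Being open, the set $H(D)+\Gamma$ is thus contained in $int(cl(H(D)+C))$.

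Conversely, let $z$ belong to this interior. The open set $z-\Gamma$ meets every neighbourhood of $z$, and so it meets $H(D)+C$. It follows that $z\in H(D)+C+\Gamma\subseteq H(D)+\Gamma$. $\square$

The last step is the usual argument for cones with a nonempty interior (cf. [3], [8, Theorem 27]). The content of Theorem 7 is that the equality constraints supply such a cone themselves.

For coercive problems we can remove the condition on the depth. Equality constraints of finite rank are then handled by compactness, and the others by Theorem 5.

**Theorem 8** *Let $D=X$ be a normed space and let $H$ be uniformly continuous on bounded sets. Suppose that $\lambda^\top F$ is a quadratic function for every $\lambda\in K^\perp$, and that for some $\nu\in C^*$ we have $\nu^\top H(x)\to\infty$ as $\|x\|\to\infty$. Then*
$$ri(cl(H(X)+C))\subseteq H(X)+ri(C).$$

*Proof.* Put $S:=H(X)+C$, and let $B$ be the closed unit ball of $\mathbb R^{m+1}$. Let $Y_0$ be the subspace of all $\lambda\in Y$ for which the quadratic part of $\lambda^\top F$ has finite rank, and let $Y_1$ be its orthogonal complement in $Y$.

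For $\lambda$ in a basis of $Y_0$, intersect the radicals of the quadratic parts and the kernels of the linear parts of the functions $\lambda^\top F$. This gives a closed subspace $X_1$ of finite codimension, on each coset of which the $Y_0$-component of $H$ is constant. Let $\pi$ be a continuous projection of $X$ with kernel $X_1$.

If $Y_1\neq\{\mathbf 0\}$, the quadratic part of the $Y_1$-component of $H$ has infinite rank on $X_1$. Apply Lemma 3 and Theorem 5 to it, with $\ell=0$ and with $m$ and $q$ both replaced by $\dim Y_1$. We obtain a nonempty open set $U\subseteq Y_1$ and some $\kappa>0$ such that for all $x\in X$, $w\in U$ and $\tau>0$ there is some $v\in X_1$ with
$$\|v\|^2\leq\kappa\tau,\qquad H(x+v)-H(x)\in\tau w+Z.\tag{6}$$
If $Y_1=\{\mathbf 0\}$, this holds with $U=\{\mathbf 0\}$ and $v=\mathbf 0$. Fix $w_0\in U$. By relation (6), the subspace $\mathbb Rw_0+Z$ is parallel to $aff(S)$.

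Let $z\in ri(cl(S))$. By coercivity there is some $R$ such that $\|x\|\leq R$ whenever $H(x)+C$ meets $z+B$. Choose $c\in ri(C)$ with $\|c\|<1$ and $z-c\in ri(cl(S))$, and then $\eta>0$ with $c+(2\eta B\cap Z)\subseteq ri(C)$. Finally choose $\tau>0$ so small that $z':=z-c-\tau w_0$ belongs to $cl(S)$, that $\|z'-z\|<1$, and that
$$\|H(x+v)-H(x)\|\leq\eta\quad\text{for }\|x\|\leq R+1,\ \|v\|^2\leq\kappa\tau.\tag{7}$$

Take $x_n\in X$ and $c_n\in C$ with $H(x_n)+c_n\to z'$. Passing to a subsequence, we may assume that $\|x_n\|\leq R$ and that $\pi x_n$ converges to some $\bar x$. Replace $x_n$ by $x_n-\pi x_n+\bar x$. By uniform continuity this does not change the limit $z'$, and $\|x_n\|\leq R+1$ for large $n$. The $Y_0$-component of $H(x_n)$ is now independent of $n$, and so it equals that of $z$. Therefore
$$z-H(x_n)=\tau w_n+c_n+c+e_n,$$
where $w_n\to w_0$ in $Y_1$ and $e_n\to\mathbf 0$ in $Z$.

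Fix a large $n$ with $w_n\in U$ and $\|e_n\|\leq\eta$. By relations (6) and (7) there is some $v$ with $H(x_n+v)-H(x_n)=\tau w_n+e$, where $e\in Z$ and $\|e\|\leq\eta$. Hence
$$z-H(x_n+v)=c_n+c+e_n-e\in ri(C),$$
and the result is proved. $\square$

To translate these results into duality, let $\overline p$ be the lower semicontinuous hull of $p$ and $p^{**}$ its biconjugate. It is known (cf. [8, Section 3]) that $dom(p)=F(D)+K$ and
$$epi(\overline p)=cl(H(D)+C),\qquad p^{**}(y)=\sup\{\theta(\lambda)-\lambda^\top y:\lambda\in K^*\}.\tag{8}$$
Thus $p(y)$ and $p^{**}(y)$ are the primal and dual values for the right-hand side $y$. We put $\Omega:=ri(co(F(D)+K))$.

**Theorem 9** *Let $H$ satisfy the assumptions of Theorem 7 or of Theorem 8.*

1. *If $y\in\Omega$ and $p=p^{**}$ on a dense subset of a neighbourhood of $y$ in $\Omega$, then $p(y)=p^{**}(y)$.*
2. *The function $H$ is closely $C$-convexlike if and only if $p=p^{**}$ on $\Omega$.*
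3. *If $H$ is closely $C$-convexlike and $\mathbf 0\in ri(F(D)+K)$, then $v(P)=v(D)$ and (D) has an optimal solution.*

*Proof.* On $\Omega$ the function $p^{**}$ coincides with the greatest convex minorant of $p$. It is either identically $-\infty$ there, or finite, continuous and subdifferentiable (cf. [15]).

Suppose that $\overline p\leq p^{**}$ on a dense subset of a relatively open set $O\subseteq\Omega$. By lower semicontinuity the inequality then holds on all of $O$. Let $y\in O$ and $r>p^{**}(y)$. Since $aff(H(D)+C)=aff(\Omega)\times\mathbb R$, the point $(y,r)$ belongs to $ri(epi(\overline p))$. By relations (1) and (8) it belongs to $H(D)+C$, and so $p(y)\leq r$. Hence $p=p^{**}$ on $O$. This proves the first assertion.

If $H$ is closely $C$-convexlike, then $\overline p$ is a convex minorant of $p$, and the same argument applies with $O=\Omega$. Conversely, if $p=p^{**}$ on $\Omega$, then $epi(p)$ contains $ri(co(epi(p)))$, and so its closure is convex. This proves the second assertion.

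For the third assertion we note that $ri(F(D)+K)\subseteq\Omega$. If $v(D)$ is finite, the negative of a subgradient of $p^{**}$ at $\mathbf 0$ solves (D). If $v(D)=-\infty$, every $\lambda\in K^*$ does. $\square$

Once relation (1) is known, the third assertion is also a consequence of [8, Theorem 25]. We next show that for the class of Definition 6 the depth condition is exact for each individual form $Q$.

**Theorem 10** *Let $cl(K)$ be pointed, let $q\geq1$, and let $Q:V\to K^\perp$ be a quadratic form on a finite dimensional Euclidean space. The following statements are equivalent, where in the last two the space $X\supseteq V$ and the set $D$ are arbitrary.*

1. *$depth(Q)\geq m$.*
2. *Every function $H$ of type $Q$ satisfies relation (1).*
3. *For every closely $C$-convexlike function $H$ of type $Q$ with $\mathbf 0\in ri(F(D)+K)$ we have $v(P)=v(D)$.*

*Proof.* The first statement implies the second by Theorem 7. The second implies the third, since the proof of Theorem 9 uses only relation (1).

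Now assume that $depth(Q)<m$. By Lemma 2 there are unit vectors $\lambda_0,\dots,\lambda_s\in Y$ with $ind(\lambda_j)\leq m-1$, and numbers $\alpha_j>0$ with $\sum_j\alpha_j\lambda_j=\mathbf 0$. Since $cl(C)$ is pointed, there is some $\nu\in Z$ with $\nu^\top z\geq\|z\|$ for all $z\in cl(C)$. The subspace $N_j:=\{\lambda_j,\nu\}^\perp$ of $\mathbb R^{m+1}$ has dimension $m-1$. By diagonalizing $\lambda_j^\top Q$ we therefore find a linear map $P_j:V\to N_j$ with
$$\lambda_j^\top Q(v)\leq\|P_jv\|^2\quad\text{for all }v\in V.\tag{9}$$

Fix $c\in ri(C)$ and introduce
$$\Xi:=\{z\in\mathbb R^{m+1}:\lambda_0^\top z\neq0\ \text{ or }\ z_{m+1}=0\},\qquad D:=\Xi\times V,$$
$$H(z,v):=z+R_zP_{j(z)}v+Q(v)+\|v\|^2c.$$
If $\lambda_0^\top z=0$, we take $R_z=0$ and $j(z)=0$. Otherwise we choose $j=j(z)$ with $\lambda_j^\top z<0$, and then $R_z$ so large that
$$H(z,v)\notin-cl(C)\quad\text{for all }v\in V.\tag{10}$$
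To see that this is possible, suppose that $H(z,v)\in-cl(C)$. Then
$$\|H(z,v)\|\leq-\nu^\top H(z,v)=-\nu^\top z-\|v\|^2\nu^\top c.$$
So $\|v\|$ and $\|H(z,v)\|$ are bounded independently of $R_z$, and consequently $\|P_jv\|=O(R_z^{-1})$. By relation (9),
$$0=\lambda_j^\top H(z,v)\leq\lambda_j^\top z+O(R_z^{-2}),$$
which is impossible for large $R_z$.

The function $H$ is of type $Q$, with $c_0=c$. Since $H(z,\mathbf 0)=z$, its range is dense and $F(D)=\mathbb R^m$. Hence $H$ is closely $C$-convexlike, the Slater condition holds, and $v(D)=-\infty$. On the other hand, every feasible point $(z,v)$ has a nonnegative objective value. For $\lambda_0^\top z\neq0$ this follows from (10), and otherwise the value is $\|v\|^2c_{m+1}$. Thus $v(P)\geq0$, and the third statement fails. $\square$

The data in this proof depend on $z$ in a nonquadratic way. The next result shows that for quadratic programs the rank bound obtained from Lemma 3 is still correct up to a factor $1+O(1/m)$.

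**Theorem 11** *Let $1\leq q\leq m$. For a quadratic function $H$ on $D=X$, let $r$ be the least rank of the quadratic part of $\lambda^\top F$ over $\lambda\in K^\perp\setminus\{\mathbf 0\}$.*

1. *If $r>(q+1)(m-1)$, then the conclusions of Theorems 7 and 9 hold.*
2. *Let $m\geq20$ and $K=\{\mathbf 0\}\times\mathbb R_+^{m-q}$. There is a closely $C$-convexlike quadratic function $H$ on a finite dimensional space $X$ with*
$$F(X)+K=\mathbb R^m,\qquad v(P)=1,\qquad v(D)=0,\qquad r>(q+1)(m-20).$$
*If $q\leq m-9$, one can achieve $r>(q+1)(m-11)$.*

*Proof.* The first part follows from Lemma 3 and the observation after Definition 6.

For the second part, assume first that $q\leq m-9$, and let $\Phi$ and $G$ be the functions of Lemma 15 with $b=m-q-9$. Let $\widehat\Phi(x,\rho)$ and $\widehat G(x,\rho)$ be the quadratic forms which for $\rho\neq0$ equal $\rho^2\Phi(x/\rho)$ and $\rho^2G(x/\rho)$. Consider the problem in the variables $(x,\rho,\tau)$ given by
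$$\inf\{\tau^2:\ \widehat\Phi(x,\rho)=\mathbf 0,\ \ \widehat G_i(x,\rho)+1-\tau\leq0\ \ (1\leq i\leq b+8),\ \ -\rho^2+1-\tau\leq0\}.\tag{11}$$
It has $m$ constraints, and by Lemma 15
$$r\geq(q+1)(m-10)-(q-1)>(q+1)(m-11).$$

A feasible point with $\tau<1$ would have $\rho\neq0$, $\Phi(x/\rho)=\mathbf 0$ and $G(x/\rho)\leq\mathbf 0$. This is excluded by Lemma 15. Since $(\mathbf 0,0,1)$ is feasible, $v(P)=1$. As $\Phi$ is surjective, taking $\rho=1$ and $\tau$ large shows that $F(X)+K=\mathbb R^m$.

Next let $(y,y')\in\mathbb R^q\times\mathbb R^{m-q}$ with $y\neq\mathbf 0$, and choose $\rho>0$ with $1-\rho^2\leq\min_iy_i'$. Lemma 15 provides points $x_n$ with $\Phi(x_n)\to y/\rho^2$ and $G_i(x_n)\leq-1$ for all $i$. At $(\rho x_n,\rho,0)$ the objective vanishes, the inequality functions are at most $y'$, and the equality functions tend to $y$. Hence $cl(H(X)+C)=\mathbb R^m\times\mathbb R_+$. So $H$ is closely $C$-convexlike and $v(D)=0$.

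If $q>m-9$, start from problem (11) with $m-9$ equalities and $b=0$. Turn $q-m+9$ of its nine inequalities into equalities by adding to each the sum of the squares of $m^2$ new variables. This does not change $p$. A combination involving one of the new equalities has rank at least $m^2$, and therefore
$$r\geq(m-9)(m-10)>(m+1)(m-20)\geq(q+1)(m-20).\qquad\square$$

The following example shows that the quadratic estimate in Theorem 7, and the quadratic equalities in Theorem 8, cannot be replaced by polynomial data of higher degree.

**Example 12** *Minimize $(uv-1)^2+(1+v^2)\|z\|^2$ subject to $u-\|z\|^2=0$, where $z\in\mathbb R^n$. The equality has depth $n$, and $p(y)=0$ for $y\neq0$. At a feasible point the objective is at least $(1+u)^{-1}+u\geq1$. Hence relation (1) fails for every $n$.*

*On $\mathbb R\times\ell_2$ minimize the coercive function $(u^2-1)^2+(\|x\|^2-1)^2$ subject to*
$$u\Big((\|x\|^2-1)^2+\sum_{i\geq1}x_i^2/i\Big)=0.$$
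*Here $p(y)=0$ for $0<|y|\leq1$. The second factor never vanishes, and so $p(0)=1$. Again relation (1) fails.*

Since Theorems 7 and 8 do not use convexity, they also give information on the range of a quadratic map. Recall that a surjective continuous bilinear map need not be open at the origin (cf. [6]), even in finite dimensions (cf. [9]). For a finite dimensional target this can happen only if some combination has low rank.

**Corollary 13** *Let $X$ be a normed space and $Q:X\to\mathbb R^m$ a quadratic form with $rank(Q)\geq m^2$. Then every quadratic function $F$ with quadratic part $Q$ satisfies $int(cl(F(X)))\subseteq F(X)$. If $Q(X)$ is dense, there is a constant $\gamma$ such that every $y\in\mathbb R^m$ can be written as $y=Q(x)$ with $\|x\|^2\leq\gamma\|y\|$.*

*Proof.* The first assertion is Theorem 11 with $K=\{\mathbf 0\}$ and $f=0$. For the second, take $V$ from Lemma 3 and $U$ from Theorem 5, and choose $x_0$ with $-Q(x_0)\in U$. By Theorem 5 with $\ell=0$ and $\tau=1$, the image under $Q$ of a bounded subset of $x_0+V$ contains $Q(x_0)+U$. This is a neighbourhood of the origin, and the result follows by homogeneity. $\square$

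For $m\geq20$ the bound $m^2$ cannot be lowered to $(m-9)(m-10)$. Indeed, take the constraint functions constructed in Theorem 11 for $q=m$, set $\tau=0$ and delete the constants. The resulting quadratic form has a dense range, but it omits the point $(\mathbf 0,-1,\dots,-1)$.

Müller and Tomilov [13] proved that the joint numerical range of a tuple of operators contains the interior of the essential joint numerical range, which is a convex subset of its closure. Theorem 8 gives the whole relative interior of the closure.

**Corollary 14** *Let $A_1,\dots,A_n$ be bounded self-adjoint operators on a real or complex Hilbert space $X$, and let*
$$W:=\{(\langle A_1x,x\rangle,\dots,\langle A_nx,x\rangle):\|x\|=1\}.$$
*Then $ri(cl(W))\subseteq W$.*

*Proof.* Regard $X$ as a real space and put $F(x):=(\|x\|^2,\langle A_1x,x\rangle,\dots,\langle A_nx,x\rangle)$. Theorem 8 with $K=\{\mathbf 0\}$ and $f=0$ gives $ri(cl(F(X)))\subseteq F(X)$. The set $F(X)$ consists of the nonnegative multiples of the points of $\{1\}\times W$. Hence $y\in ri(cl(W))$ implies $(1,y)\in ri(cl(F(X)))$, and so $y\in W$. $\square$

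## 4 Appendix

We construct the quadratic system used in Theorem 11. Its variables form $q+1$ blocks, and four inequalities force all blocks but one to stay bounded. The remaining constraints then act on the large block alone. Each of them is thus used $q+1$ times, which accounts for the factor $q+1$ in the rank.

**Lemma 15** *Let $q\geq1$ and $b\geq0$ be integers, and put $k:=q-1+b$. There exist quadratic functions $\Phi:\mathbb R^N\to\mathbb R^q$ and $G:\mathbb R^N\to\mathbb R^{b+8}$, for some $N$, with the following properties.*

1. *$\Phi$ is surjective, and its quadratic part has rank at least $(q+1)k-(q-1)$.*
2. *For every $y\neq\mathbf 0$ there are points $x_n$ with $\Phi(x_n)\to y$ and $G_i(x_n)\leq-1$ for all $i$.*
3. *The system $\Phi(x)=\mathbf 0$, $G(x)\leq\mathbf 0$ has no solution.*

*Proof.* Let $e_0,\dots,e_q\in\mathbb R^q$ be unit vectors with $e_i^\top e_j=-1/q$ for $i\neq j$. They span $\mathbb R^q$ and have sum zero. Let $T_i$ be a linear isometry of $\mathbb R^{q-1}$ onto $e_i^\perp$. For $0\leq i\leq q$ and $1\leq h\leq k$ choose vectors $w_{ih}$ with $\|w_{ih}-e_i\|\leq1/(2q)$, any $q$ of which are linearly independent.

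The variables are two scalars $\sigma,\alpha$ and, for each $0\leq i\leq q$, three scalars $a_i,t_i,d_i$ and a vector $\zeta_i=(\zeta_i',\zeta_i'')\in\mathbb R^{q-1}\times\mathbb R^b=\mathbb R^k$. Define
$$\varphi_i:=a_i^2e_i+q^{-1}a_iT_i\zeta_i'+\sum_h\zeta_{ih}^2w_{ih},\qquad u:=\sum_it_ie_i,\qquad\Phi:=\sum_i\varphi_i-u,$$
and also
$$n_i:=a_i^2+t_i^2+d_i^2,\qquad M_s:=\sum_i(i+1)^sn_i\quad(s=0,1,2),\qquad\psi:=\sum_ia_i\zeta_i''\in\mathbb R^b.$$
The components of $G$ are the left sides minus the right sides of the following $b+8$ inequalities, in which $R$ is a large constant:
$$M_0\leq\sigma^2,\qquad M_2\leq\alpha^2,\qquad0\leq\sigma\alpha,\qquad\sigma\alpha+\sum_i\|\zeta_i\|^2\leq M_1+q+3,\tag{12}$$
$$\psi_h\leq1\quad(1\leq h\leq b),\qquad-\sum_h\psi_h\leq1,\tag{13}$$
$$R\leq\sum_ia_i,\qquad\sum_ia_it_i\leq\sum_id_i,\tag{14}$$
$$2\sum_ia_id_i-\sum_it_i^2+R\sum_ia_i\leq\|u\|^2.\tag{15}$$

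*Property 1.* The variables $t_i$ alone make $\Phi$ surjective. On the space of the variables $\zeta_{ih}$, the quadratic part of $\lambda^\top\Phi$ is diagonal with the $(q+1)k$ coefficients $\lambda^\top w_{ih}$. For $\lambda\neq\mathbf 0$ at most $q-1$ of them vanish.

*Property 2.* Given $y\neq\mathbf 0$, choose $j$ with $e_j^\top y<0$, and write $y=-\beta e_j+T_j\eta$ with $\beta>0$. For large $A$ put
$$a_j=A,\qquad t_j=A^2+\beta,\qquad d_j=At_j+1,\qquad\zeta_j'=q\eta/A.$$
Let all other block variables vanish, and take $\sigma=(M_0+1)^{1/2}$ and $\alpha=(M_2+1)^{1/2}$. Then $\Phi=y+O(A^{-2})$. Since $M_s=(j+1)^sM_0$, we have
$$1\leq\sigma\alpha\leq(j+1)(M_0+1)\leq M_1+q+1.$$
Hence (12), (13) and (14) hold with slack at least $1$ for large $A$. In (15) the left side minus the right side equals $-2\beta(A^2+\beta)+(R+2)A$, which tends to $-\infty$.

*Property 3.* Suppose that $\Phi=\mathbf 0$ and that (12)-(15) hold. The constants in the symbols $O(\cdot)$ below depend only on $q$ and $b$, and in particular not on $R$.

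By relation (12) and the Cauchy-Schwarz inequality, $\sigma\alpha\geq(M_0M_2)^{1/2}\geq M_1$. The last inequality in (12) therefore gives
$$\sum_i\|\zeta_i\|^2=O(1),\qquad(M_0M_2)^{1/2}-M_1=O(1).$$
By (14) we have $M_0>0$. The number $\omega:=(M_2/M_0)^{1/2}$ lies in $[1,q+1]$, and
$$\sum_i(i+1-\omega)^2n_i=2\omega\big((M_0M_2)^{1/2}-M_1\big)=O(1).$$
Let $j+1$ be an integer nearest to $\omega$. Then $n_i=O(1)$ for every $i\neq j$. Put $A:=a_j$. By (14) we have $A\geq R-O(1)$, and so $A$ is large when $R$ is large.

The equation $\Phi=\mathbf 0$ now implies
$$(A^2-t_j)e_j+q^{-1}AT_j\zeta_j'=O(1).$$
The two terms on the left are orthogonal, whence $t_j=A^2+O(1)$ and $A\zeta_j'=O(1)$. By (13) the vector $\psi$ is $O(1)$, and so also $A\zeta_j''=O(1)$. Thus
$$t_j=A^2+O(1),\qquad\|\zeta_j\|^2=O(A^{-2}).\tag{16}$$
For $i\neq j$, the choice of the vectors $w_{ih}$ gives
$$e_j^\top\varphi_i\leq-q^{-1}\big(a_i^2-|a_i|\,\|\zeta_i\|+\tfrac12\|\zeta_i\|^2\big)\leq0,$$
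while $e_j^\top\varphi_j\leq A^2+2\|\zeta_j\|^2$. Since $u=\sum_i\varphi_i$, relation (16) yields $e_j^\top u\leq A^2+O(A^{-2})$. Moreover $u=t_je_j+O(1)$. Hence $e_j^\top u>0$ for large $R$, and the component of $u$ orthogonal to $e_j$ is $O(1)$. It follows that
$$\|u\|^2\leq A^4+O(1).\tag{17}$$

On the other hand, (14) gives $d_j\geq At_j-O(1)$, and for large $R$ we have $\sum_ia_i\geq A/2$. So the left side of (15) is at least
$$2A^2t_j-t_j^2+\tfrac12RA-O(A)=A^4-(A^2-t_j)^2+\tfrac12RA-O(A).$$
By (16) this is at least $A^4+\frac12RA-O(A)$. For sufficiently large $R$ this contradicts relations (15) and (17), and the proof is complete. $\square$

## References

[1] Agrachev, A.A. and Yu.L. Sachkov. *Control Theory from the Geometric Viewpoint*. Springer, Berlin, 2004.

[2] Arutyunov, A.V. *Optimality Conditions: Abnormal and Degenerate Problems*. Kluwer Academic Publishers, Dordrecht, 2000.

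[3] Breckner, W.W. and G. Kassay. A systematization of convexity concepts for sets and functions. *Journal of Convex Analysis*, 4, 1997.

[4] Chandrasekaran, V., Duff, T., Rodriguez, J.I. and K. Shu. Lagrangian dual sections: a topological perspective on hidden convexity. arXiv:2510.06112, 2025.

[5] Chieu, N.H., Jeyakumar, V. and G. Li. Convexifiability of continuous and discrete nonnegative quadratic programs for gap-free duality. arXiv:1707.09486, 2017.

[6] Cohen, P.J. A counterexample to the closed graph theorem for bilinear maps. *Journal of Functional Analysis*, 16:235–240, 1974.

[7] Flores-Bazán, F. and F. Opazo. Joint-range convexity for a pair of inhomogeneous quadratic functions and applications to QP. arXiv:1508.01612, 2015.

[8] Frenk, J.B.G. and G. Kassay. Lagrangian duality and cone convexlike functions. ERIM Report ERS-2005-019-LIS, Erasmus University, Rotterdam, 2005.

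[9] Horowitz, C. An elementary counterexample to the open mapping principle for bilinear maps. *Proceedings of the American Mathematical Society*, 53:293–294, 1975.

[10] Li, C.-K., Poon, Y.-T. and N.-S. Sze. Condition for the higher rank numerical range to be non-empty. *Linear and Multilinear Algebra*, 57:365–368, 2009.

[11] Matveev, A.S. Spectral approach to duality in nonconvex global optimization. *SIAM Journal on Control and Optimization*, 36:336–378, 1998.

[12] Megretski, A. and S. Treil. Power distribution inequalities in optimization and robustness of uncertain systems. *Journal of Mathematical Systems, Estimation, and Control*, 3:301–319, 1993.

[13] Müller, V. and Yu. Tomilov. Circles in the spectrum and the geometry of orbits: a numerical ranges approach. *Journal of Functional Analysis*, 274:433–460, 2018.

[14] Rado, R. A theorem on general measure. *Journal of the London Mathematical Society*, 21:291–300, 1946.

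[15] Rockafellar, R.T. *Convex Analysis*. Princeton University Press, Princeton, 1970.

[16] Xia, Y., Wang, S. and R.-L. Sheu. S-lemma with equality and its applications. *Mathematical Programming*, 156:513–547, 2016.
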